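# Joint Counterfactual Deletion for PDE Discovery: Witness Trajectories, Safe Pruning, and Obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual pruning tests the terms of a fitted partial differential equation (PDE) one at a time, and then discards all the irrelevant ones together. We ask whether the remaining equation still reproduces the trajectory. For classical solutions of scalar first-order equations with a real analytic library on a torus, it does. A joint pruning theorem bounds the effect of deleting any set of terms by a constant times the sum of their individual deletion scores. The constant is uniform over bounded coefficients, and for semilinear equations it involves no derivative of the solution. The scores may be measured on any fixed short initial window. The bound follows from a two-sided characterization: terms have small deletion scores exactly when they all have small residual contributions on one nearby solution of the fitted equation. Explicit examples show that the bound fails for $C^\infty$ coefficients, for systems, for general second-order libraries, and for viscosity solutions. A single Laplacian term is treated separately.

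**Keywords:** PDE discovery · counterfactual operator relevance · joint deletion · K-functional · real analytic vector fields

## 1 Introduction

PDE discovery fits an evolution equation from a library of candidate terms and removes those that are not needed [2]. Katende [1] proposed to make this decision by intervention. The $j$-th term is deleted, the equation is solved again, and the distance $\delta_j$ between the two trajectories is compared with a tolerance. The pruning-consistency theorem of [1] gives conditions under which the terms above tolerance are identified correctly.

This procedure never tests the equation that it finally reports. That equation lacks all the irrelevant terms, whereas each $\delta_j$ was measured with the other terms present. Let $\delta_S$ be the effect of deleting a set $S$ of terms. The question of this paper is whether
$$
\delta_S\le C\sum_{j\in S}\delta_j, \tag{1.1}
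$$
with $C$ independent of the fitted coefficients and the trajectory.

Linearization does not settle this question. Linearized responses add, but they can be much larger than the true deletion scores (Appendix A). Residual estimates do not settle it either, since recovering a residual from a trajectory deviation costs a derivative. In fact, (1.1) fails for a linear transport equation with smooth coefficients.

We first prove that, for an analytic first-order library, one finite composition of single-term experiments spans every direction in which the deleted terms act (Theorem 3.2). Averaging over this composition produces a *witness*: a nearby solution of the fitted equation on which all these terms have small residual contribution (Theorem 3.3).

The witness has two consequences. It determines deletion scores from residual contributions up to constant factors, with no remainder (Corollary 3.4). It also proves (1.1), uniformly in time and from scores measured on a short window (Theorem 3.5).

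Finally, we show that the hypotheses "analytic", "scalar", "first-order" and "classical" cannot simply be dropped, and we give bounds in the presence of diffusion (Section 4). The supporting tools are the method of characteristics and two standard facts of commutative algebra.

### 1.1 Related Work

Recent discovery methods prune terms by their contribution or influence at the level of the fit [3, 4]. The survey [5] stresses that small short-time errors can precede large long-time errors. In chemical kinetics, it is known that removing species one at a time need not predict the effect of removing a group [6]. We know of no earlier bound of the form (1.1) for nonlinear equations whose deleted terms contain the highest derivatives.

The closest analytical result is Pesenson's comparison of a K-functional with a modulus of continuity for non-commuting linear semigroups [7, Theorem 1.3]. It assumes a spanning identity with scalar coefficients, which holds for representations of Lie groups. We take from that setting the classical device of averaging over a product of flows and integrating by parts in the flow times. Here the evolutions are nonlinear, the generated Lie algebra may be infinite-dimensional, and the spanning identity has to be proved.

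Hörmander [8] compared moduli of continuity along sums and brackets of vector fields. Street [9] and Montanari and Morbidelli [10] developed the associated geometry without a bracket-generating condition. The special case of linear transport with zero total drift is close to that theory. Stein and Street [11] used finite generation for analytic vector fields to obtain estimates uniform in several parameters, and we borrow this idea. Building a spanning map from products of flows goes back to Sussmann [12] and is related to the bisubmersions of [13].

## 2 Joint Deletion Models

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, and fix $T>0$, $R\ge1$ and $1\le p<\infty$. We write $\|\cdot\|_p$ and $\|\cdot\|_{p,\tau}$ for the norms of $L^p(\Omega)$ and $L^p(\Omega\times(0,\tau))$. The norm $\|f\|_{C^k}$ is the largest supremum of a spatial derivative of order at most $k$. The fitted equation is
$$
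\partial_tu=\sum_{j=1}^m\alpha_j\mathcal T_j[u],\qquad \mathcal T_j[u]=H_j(t,x,u,\nabla u),\qquad u(0)=\varphi. \tag{2.1}
$$
Unless stated otherwise, solutions are real-valued and $C^2$ in $(t,x)$.

**Assumption 2.1 (Analytic first-order model).** Each $H_j(t,x,z,q)$ is real analytic on $\mathbb R\times\Omega\times\mathbb R\times\mathbb R^d$, and $|\alpha|_\infty\le R$. The solution exists on $[0,T]$ with $\|u(t)\|_*\le R$, in one of two regimes.

- **(SL) Semilinear.** Here $H_j=b_j(t,x)\cdot q+c_j(t,x,z)$ and $\|\cdot\|_*=\|\cdot\|_{C^0}$.
- **(NL) Fully nonlinear.** Here $\|\cdot\|_*=\|\cdot\|_{C^2}$, and also $\|\varphi\|_{C^3}\le R$.

This assumption is in force in Sections 2 and 3. A function $f$ is *controlled* on a time interval if $\|f(t)\|_*\le R+1$ there.

Let $u^S$ solve (2.1) with the terms in $S$ deleted, and put $u^j=u^{\{j\}}$. For $0<\tau\le T$, the deletion scores and residual contributions are
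$$
\delta_S(\tau)=\|u-u^S\|_{p,\tau},\qquad C_j(v)=\|\alpha_j\mathcal T_j[v]\|_{p,T}.
$$
We abbreviate $\delta_j=\delta_{\{j\}}$ and omit $\tau$ when $\tau=T$. For $p=2$, the quantities $\delta_j$ and $C_j(u)$ are those of [1].

Constants $C$ depend only on the library and on $p,T,R,\tau$. They never depend on $\alpha$ or $\varphi$.

**Lemma 2.2 (Residual-to-error bound).** *Let $|\beta|_\infty\le R$. Let $f,\tilde f$ be controlled on $[0,T']\subset[0,T]$, with $\partial_tf=\sum\beta_j\mathcal T_j[f]$ and $\partial_t\tilde f=\sum\beta_j\mathcal T_j[\tilde f]+r$. Then $w=\tilde f-f$ satisfies*
$$
\|w(t)\|_p\le C\big(\|w(t')\|_p+\|r\|_{p,T'}\big)\qquad\text{for all }t,t'\in[0,T'].
$$

*Proof.* Put $H=\sum\beta_jH_j$. Let $b$ and $c$ be the averages of $H_q$ and $H_z$ over the segment from $(f,\nabla f)$ to $(\tilde f,\nabla\tilde f)$. Then
$$
\partial_tw=b\cdot\nabla w+cw+r. \tag{2.2}
$$
In both regimes $b$, $\nabla b$ and $c$ are bounded by $C$. Integrate along the flow of $-b$, whose Jacobian is bounded above and below. ∎

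### 2.1 Characteristic flows

We define a phase space $P$, a lift $Jf:\Omega\to P$, and characteristic fields $Y_j(t)$. In (SL),
$$
P=\Omega\times\mathbb R,\qquad Jf=(x,f),\qquad Y_j=(-b_j,\ c_j).
$$
In (NL),
$$
P=\Omega\times\mathbb R\times\mathbb R^d,\qquad Jf=(x,f,\nabla f),\qquad Y_j=(-\partial_qH_j,\ H_j-q\cdot\partial_qH_j,\ \partial_xH_j+q\,\partial_zH_j).
$$
Let $U\subset P$ be the set where all coordinates other than $x$ have modulus less than $R+3$. We multiply $c_j$ in (SL), or $H_j$ in (NL), by a smooth compactly supported cutoff equal to one on $U$. This does not affect controlled solutions. The fields $Y_j$ are now analytic on $U$, and on bounded time intervals they are bounded together with all derivatives.

Let $\Phi_t$ be the flow of $\sum_k\alpha_kY_k$ from time $0$ to time $t$. Let $\Phi_t^j$ be the flow with the $j$-th term deleted. Let $\mathcal G$ be the group generated by the flows for all coefficient vectors.

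In (SL), each $g\in\mathcal G$ has the form $(g^x(x),g^z(x,z))$, and we put $\lambda_g=\partial_zg^z>0$. In (NL), the form $\theta=dz-q\cdot dx$ has Lie derivative $(\partial_zH_j)\theta$ along $Y_j$. Hence $g^*\theta=\lambda_g\theta$ for a function $\lambda_g>0$.

Let $f\in C^2(\Omega)$, and suppose that the *base map* $\kappa=g^x\circ Jf$ is a diffeomorphism of $\Omega$. Then
$$
J(gf)=g\circ Jf\circ\kappa^{-1} \tag{2.3}
$$
defines a function $gf\in C^2(\Omega)$. In (NL) this holds because $\theta$ vanishes on the section on the right. By the method of characteristics, $v$ solves the fitted equation with $v(0)=f$ exactly when $v(t)=\Phi_tf$.

For a vector field $X$ on $P$, put
$$
X[f]=X^z(Jf)-X^x(Jf)\cdot\nabla f.
$$
Then $Y_j[f]=\mathcal T_j[f]$, and in (NL) we have $X[f]=\theta(X)(Jf)$. For a smooth family $g_s$ and a segment $f_\sigma$,
$$
\partial_s(g_sf)=(\partial_sg_s\circ g_s^{-1})[g_sf], \tag{2.4}
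$$
$$
\big(\partial_\sigma(gf_\sigma)\big)\circ\kappa_\sigma=\lambda_g(Jf_\sigma)\,\partial_\sigma f_\sigma, \tag{2.5}
$$
$$
(g_*X)[gf]\circ\kappa=\lambda_g(Jf)\,X[f]. \tag{2.6}
$$
In (SL), these follow by differentiating $(gf)\circ\kappa=g^z\circ Jf$. In (NL), the first two follow by differentiating $J(gf)\circ\kappa=g\circ Jf$ in the parameter and applying $\theta$. The third is the identity $g^*\theta=\lambda_g\theta$.

**Lemma 2.3 (Maps near the identity).** *There is $\eta>0$, depending only on the library, $T$ and $R$, with the following properties for $g\in\mathcal G$ with $\|g-\mathrm{id}\|_{C^1}\le\eta$.*

1. *If $\|f\|_*,\|\tilde f\|_*\le R+1$, then $gf$ and $g\tilde f$ are defined, and $\|gf-g\tilde f\|_p\le C\|f-\tilde f\|_p$.*
2. *Let $f$ be $g\varphi$, or an average of $g\varphi$ over a smooth family of such maps. Then $\Phi_tf$ is a controlled solution on $[0,T]$, and its base maps satisfy $|D\kappa_t|\le C$.*

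*Proof.* Along the segment from $f$ to $\tilde f$, the base maps are $C\eta$-close to the identity in $C^1$, and $\lambda_g$ is bounded. Integrating (2.5) gives part 1.

Consider part 2 in (SL). Each point of the graph of $g\varphi$ is within $C\eta$ of the graph of $\varphi$. Its trajectory therefore satisfies $|z|\le R+C\eta\le R+1$ on $[0,T]$. Since $\Phi_t$ is increasing in $z$, the initial values over a fixed $x$ with this property form a closed interval. The property thus passes to averages. The base maps do not depend on $f$.

In (NL), formula (2.3) and the $C^3$ bound give $\|g\varphi-\varphi\|_{C^2}\le C\eta$. This also passes to averages. Hence $\Gamma_t=\Phi_t\circ Jf$ is $C\eta$-close in $C^1$ to $\Phi_t\circ J\varphi$.

The base map of $\Phi_t\circ J\varphi$ is the flow of $-\sum\alpha_j\partial_qH_j(t,Ju)$. Its derivative and the inverse of its derivative are bounded by $C$. For small $\eta$, the map $\kappa_t=\Gamma_t^x$ is therefore a local diffeomorphism homotopic to the identity, and hence a diffeomorphism. The value, gradient and Hessian of $\Phi_tf$ at $\kappa_t(x)$ are $\Gamma_t^z$, $\Gamma_t^q$ and $D\Gamma_t^q(D\kappa_t)^{-1}$. Thus $\|\Phi_tf\|_{C^2}\le R+C\eta\le R+1$. ∎

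A single-term experiment is encoded by the map that runs the deleted equation forward and the fitted equation backward:
$$
\gamma_j(t)=\Phi_t^{-1}\circ\Phi_t^j.
$$
Differentiating $\Phi_t\circ\gamma_j(t)=\Phi_t^j$ gives its generator,
$$
X_j(t):=\partial_t\gamma_j\circ\gamma_j^{-1}=-\alpha_j(\Phi_t^{-1})_*Y_j(t). \tag{2.7}
$$

Choose $\tau_0\in(0,T]$ so that, for $t\le\tau_0$ and all coefficients bounded by $R$, the flows, the maps $\gamma_j(t)$ and their inverses are $\eta$-close to the identity in $C^1$. By Lemma 2.3(2) at time zero, each of these maps sends $\varphi$ to a function of norm at most $R+1$. In particular, every $u^S$ exists and is controlled on $[0,\tau_0]$.

## 3 Spanning Words, Witness Trajectories, and Joint Pruning

Throughout this section, $S\subset\{1,\dots,m\}$ is fixed and nonempty.

### 3.1 A spanning composition of single deletions

We use two published facts.

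- **Frisch's theorem** [14, 15]. For a closed cube $Q\subset\mathbb R^n$, the ring $\mathcal O(Q)$ of germs of real analytic functions along $Q$ is Noetherian.
- **Krull's intersection theorem.** If $E$ is a finitely generated module over a Noetherian local ring with maximal ideal $\mathfrak m$, then $\bigcap_n\mathfrak m^nE=0$. This applies to the ring $\mathcal O_y$ of analytic germs at a point $y$.

**Lemma 3.1 (Division with parameters).** *Let $M\subset\mathcal O_y^L$ be generated by $Z_1,\dots,Z_k$. Let $\Sigma\subset\mathbb R^N$ be open and connected, and let $F$ be an $\mathbb R^L$-valued analytic function near $\Sigma\times\{y\}$. Suppose $F(s,\cdot)\in M$ for all $s$ in a nonempty open subset of $\Sigma$. Then, near each $(s^0,y)$ with $s^0\in\Sigma$,*
$$
F(s,y')=\sum_lc_l(s,y')Z_l(y')
$$
*with analytic coefficients $c_l$.*

*Proof.* The space $\mathcal O_y^L/(M+\mathfrak m_y^n\mathcal O_y^L)$ is finite-dimensional. The class of $F(s,\cdot)$ in it is a linear function of finitely many Taylor coefficients, so it is analytic in $s$. It therefore vanishes on all of $\Sigma$, together with its $s$-derivatives.

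Let $\mathcal O'$ be the ring of germs at $(s^0,y)$, with maximal ideal $\mathfrak m$, and put $M'=\sum\mathcal O'Z_l$. Taylor expansion in $s$ now gives $F\in M'+\mathfrak m^n(\mathcal O')^L$ for every $n$. Krull's theorem for $(\mathcal O')^L/M'$ gives $F\in M'$. ∎

To obtain uniformity in the coefficients, we treat $\alpha\in A=(-R-1,R+1)^m$ as a variable and write $y=(\alpha,\zeta)\in A\times P$. Let $K$ be the set of $y$ for which $|\alpha|_\infty\le R$ and all coordinates of $\Phi_t(\zeta)$ other than $x$ have modulus at most $R+1$ on $[0,T]$. This is a compact subset of $A\times U$.

A *word* is a family of maps
$$
W(s)=\ell_1\circ\cdots\circ\ell_N,\qquad \ell_i=\gamma_{j_i}(s_i)^{\pm1},\quad j_i\in S.
$$
Its *prefixes* are $g_i=\ell_1\circ\cdots\circ\ell_i$, with $g_0=\mathrm{id}$. Its *velocities* are
$$
V_i(s)=\partial_{s_i}W\circ W^{-1}=(g_{i-1})_*(\partial_{s_i}\ell_i\circ\ell_i^{-1}). \tag{3.1}
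$$
The word is *short at $s$* if $s\in(0,\tau)^N$ and $\sup_{\alpha\in A}\|g_i-\mathrm{id}\|_{C^1}<\eta$ for every $i$. This is an open condition on $s$. It places no limit on the number of letters.

**Theorem 3.2 (Spanning word).** *For any $\tau,\eta>0$ there are a word $W$, an open ball $B$ on which $W$ is short, and smooth compactly supported functions $a_{ji}(t,s,y)$ such that*
$$
X_j(t)=\sum_{i=1}^Na_{ji}\,V_i(s)\qquad\text{on }[0,T]\times B\times K,\quad\text{for all }j\in S. \tag{3.2}
$$

*Proof.* **Analyticity.** Cover $K$ by finitely many closed coordinate cubes $Q\subset A\times U$. We may decrease $\tau$ and $\eta$. Suppose a word $W$ is short at $s$, and let $(\alpha,\zeta)\in Q$.

The evaluation of $W(s)^{-1}\zeta$ passes through the points $g_i^{-1}\zeta$, each within $C\eta$ of $\zeta$. Between consecutive points it follows two flows for time less than $\tau$. For small $\tau$ and $\eta$ the whole path stays in $U$, however long the word is. Hence $W^{-1}$ and $V_i=-(DW^{-1})^{-1}\partial_{s_i}W^{-1}$ are analytic in $(s,y)$ there.

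**Finite generation.** Let $\mathcal V$ be the set of all velocities of all words, taken at all points $s$ where the word is short. We regard them as vector-valued functions of $y$. By Frisch's theorem, finitely many members of $\mathcal V$ generate the same $\mathcal O(Q)$-module as $\mathcal V$. Collect these over all cubes to obtain $Z_1,\dots,Z_k\in\mathcal V$. At each $y\in K$, every member of $\mathcal V$ then lies in $M_y=\sum\mathcal O_yZ_l$.

For small $t>0$ the one-letter word $\gamma_j(t)$ is short, so $X_j(t)\in\mathcal V$. By (2.7) and the definition of $K$, the field $X_j$ is analytic near $[0,T]\times K$. Lemma 3.1 and a partition of unity give smooth $d_{jl}$ with
$$
X_j(t)=\sum_ld_{jl}(t,y)Z_l\qquad\text{near }[0,T]\times K. \tag{3.3}
$$

**One word containing all generators.** Each $Z_l$ is a velocity of a word $w_l$, at times for which $w_l$ is short. Form
$$
W=w_1w_1^{-1}w_2w_2^{-1}\cdots w_kw_k^{-1},
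$$
giving every letter its own time variable. Let $s^0$ be the point where these variables take their original values.

At $s^0$ each block $w_lw_l^{-1}$ is the identity. Thus every prefix of $W$ equals a prefix of some $w_l$, and $W$ is short near $s^0$. By (3.1), there are indices $i_l$ with $V_{i_l}(s^0)=Z_l$.

For $s$ near $s^0$ we have $V_{i_l}(s)\in\mathcal V$. Lemma 3.1 gives, near each $(s^0,y)$ with $y\in K$,
$$
V_{i_l}(s)-Z_l=\sum_{l'}c_{ll'}(s,\cdot)Z_{l'}.
$$
The left side vanishes at $s^0$. We may therefore subtract $c_{ll'}(s^0,\cdot)$ from each coefficient and assume $c(s^0,\cdot)=0$. A finite partition of unity in $y$ gives the same identity near $\{s^0\}\times K$, with a smooth matrix $c$ that vanishes at $s^0$.

The matrix $I+c$ is invertible near $\overline B\times K$ for a small ball $B$ about $s^0$. This expresses the $Z_l$ through the $V_{i_l}(s)$. Substitute into (3.3), and multiply the coefficients by a cutoff. ∎

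### 3.2 Deletion scores and residual contributions

**Theorem 3.3 (Common witness).** *Suppose $u^j$ exists on $[0,\tau]$ for each $j\in S$, which is automatic for $\tau\le\tau_0$. Put $\mathcal D=\sum_{j\in S}\delta_j(\tau)$. Then the fitted equation has a controlled solution $v$ on $[0,T]$, with its own initial value, such that*
$$
\sup_{0\le t\le T}\Big(\|u(t)-v(t)\|_p+\sum_{j\in S}\|\alpha_j\mathcal T_j[v](t)\|_p\Big)\le C\,\mathcal D.
$$

*Proof.* The scores increase with $\tau$, so we may assume $\tau\le\tau_0$. Take $\eta$ from Lemma 2.3 and $W,B$ from Theorem 3.2. These do not depend on $\alpha$ or $\varphi$. Choose $\chi\in C_c^\infty(B)$ with $\chi\ge0$ and $\int\chi=1$, and define
$$
f_s=W(s)\varphi,\qquad f=\int\chi(s)f_s\,ds,\qquad v(t)=\Phi_tf.
$$
By Lemma 2.3(2), $v$ is a controlled solution, and $(\alpha,Jf_s(x))\in K$ for all $s\in B$ and $x\in\Omega$.

**Step 1: distance to the factual solution.** We have
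$$
\gamma_j(t)\varphi-\varphi=\Phi_t^{-1}u^j(t)-\Phi_t^{-1}u(t),\qquad
\gamma_j(t)^{-1}\varphi-\varphi=(\Phi_t^j)^{-1}u(t)-(\Phi_t^j)^{-1}u^j(t).
$$
By Lemma 2.3(1), both have $L^p$ norm at most $C\|u(t)-u^j(t)\|_p$. Apply the same lemma to the telescoping sum $f_s-\varphi=\sum_i\big(g_{i-1}(\ell_i\varphi)-g_{i-1}\varphi\big)$. This gives
$$
\|f_s-\varphi\|_p\le C\sum_i\|u(s_i)-u^{j_i}(s_i)\|_p.
$$
Integrating over $B\subset(0,\tau)^N$ yields
$$
\int_B\|f_s-\varphi\|_p\,ds\le C\mathcal D. \tag{3.4}
$$
Hence $\|f-\varphi\|_p\le C\mathcal D$. Lemma 2.2 gives $\|u(t)-v(t)\|_p\le C\mathcal D$ on $[0,T]$.

**Step 2: the averaged residual.** Fix $j\in S$ and $t\in[0,T]$. Write $X=X_j(t)$ and $a_i(s,\zeta)=a_{ji}(t,s,\alpha,\zeta)$. By (3.2) and (2.4),
$$
X[f_s]=\sum_ia_i(s,Jf_s)\,\partial_{s_i}f_s.
$$
We claim that, pointwise in $x$,
$$
\Big|\int\chi\,X[f_s]\,ds\Big|\le C\int_B|f_s-\varphi|\,ds. \tag{3.5}
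$$

In (NL), formula (2.3) and the $C^2$ bound on $\varphi$ show that $|\partial_sJf_s|\le C$. Write $\partial_{s_i}f_s=\partial_{s_i}(f_s-\varphi)$ and integrate by parts to obtain (3.5).

In (SL), put $F_i(s,x,z)=\int_{\varphi(x)}^za_i(s,x,z')\,dz'$. Then
$$
a_i(s,x,f_s)\,\partial_{s_i}f_s=\partial_{s_i}\big(F_i(s,x,f_s)\big)-(\partial_{s_i}F_i)(s,x,f_s).
$$
Both $F_i$ and $\partial_{s_i}F_i$ are bounded by $C|z-\varphi(x)|$. Integration by parts gives (3.5), and no derivative of $\varphi$ appears.

**Step 3: the residual of the average.** In (SL), $X^x$ depends only on $x$, so the gradient part of $X[\cdot]$ commutes with averaging. Since $X^z$ is Lipschitz,
$$
\Big|X[f]-\int\chi X[f_s]\,ds\Big|\le C\int\chi|f_s-f|\,ds\le C\int\chi|f_s-\varphi|\,ds.
$$

In (NL), expand the smooth function $\theta(X)$ in $(z,q)$ about $Jf(x)$. The linear term has mean zero. Since the mean minimizes the mean square deviation,
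$$
\Big|X[f]-\int\chi X[f_s]\,ds\Big|\le C\int\chi|Jf_s-Jf|^2ds\le C\int\chi|Jf_s-J\varphi|^2ds.
$$
For $w=f_s-\varphi$, integration by parts and Hölder's inequality give
$$
\int_\Omega|\partial_kw|^{2p}=-(2p-1)\int_\Omega w\,|\partial_kw|^{2p-2}\partial_k^2w\le(2p-1)\|w\|_{C^2}\|w\|_p\,\|(\partial_kw)^2\|_p^{p-1}.
$$
Since $\|w\|_{C^2}\le2R+1$, it follows that $\big\||Jf_s-J\varphi|^2\big\|_p\le C\|f_s-\varphi\|_p$.

In both regimes, (3.4) and (3.5) now give $\|X_j(t)[f]\|_p\le C\mathcal D$.

**Step 4: transport to time $t$.** By (2.6) and (2.7),
$$
\alpha_j\mathcal T_j[v](t)\circ\kappa_t=-\lambda_{\Phi_t}(Jf)\,X_j(t)[f].
$$
Both $\lambda_{\Phi_t}$ and $D\kappa_t$ are bounded. A change of variables completes the proof. ∎

**Corollary 3.4 (Two-sided residual characterization).** *Suppose $u^j$ is controlled on $[0,\tau]$ for each $j\in S$. Then*
$$
C^{-1}\sum_{j\in S}\delta_j(\tau)\ \le\ \inf_v\Big(\|u-v\|_{p,T}+\sum_{j\in S}C_j(v)\Big)\ \le\ C\sum_{j\in S}\delta_j(\tau),
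$$
*where $v$ ranges over the controlled solutions of the fitted equation on $[0,T]$, with arbitrary initial value.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound, take any such $v$. Lemma 2.2 with $r=0$, averaged over $t'$, gives $\|v(0)-\varphi\|_p\le C\|u-v\|_{p,T}$. The function $v$ also solves the $j$-th deleted equation with residual $r=\alpha_j\mathcal T_j[v]$. Hence
$$
\|v-u^j\|_{p,\tau}\le C\big(\|u-v\|_{p,T}+C_j(v)\big).
$$
Apply the triangle inequality and sum over $j$. ∎

### 3.3 Safety of joint pruning

For $\rho\in[0,1]^S$, let $u^{(\rho)}$ solve (2.1) with $\alpha_j$ replaced by $(1-\rho_j)\alpha_j$ for $j\in S$. Full joint deletion is $\rho=(1,\dots,1)$.

**Theorem 3.5 (Joint pruning).** *Under the hypotheses of Theorem 3.3, the following statements hold for every $\rho$.*

1. *On every interval $[0,T']\subset[0,T]$ on which $u^{(\rho)}$ is controlled,*
$$
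\sup_{t\le T'}\|u(t)-u^{(\rho)}(t)\|_p\le C\sum_{j\in S}\delta_j(\tau). \tag{3.6}
$$
2. *In (NL), there is $\varepsilon_0>0$, with the same dependence as $C$, such that $\sum_{j\in S}\delta_j(\tau)\le\varepsilon_0$ implies that $u^{(\rho)}$ exists and is controlled on $[0,T]$.*
3. *If $H_j=b_j(t,x)\cdot q+c_j(t,x)z$ for all $j$, then (3.6) holds with $T'=T$ for every $\varphi\in L^p(\Omega)$, with no bound on $u$.*

*Proof.* The witness $v$ solves the equation of $u^{(\rho)}$ with residual $\sum_{j\in S}\rho_j\alpha_j\mathcal T_j[v]$. Lemma 2.2 and Theorem 3.3 give $\|v(t)-u^{(\rho)}(t)\|_p\le C\mathcal D$. This proves part 1.

For part 2, let $T'\le T$ be the supremum of the times up to which $u^{(\rho)}$ is controlled. Before $T'$, its base map is the flow of a field with Lipschitz constant at most $C$, so $|(D\kappa_t)^{-1}|\le C$. The solution therefore continues slightly past $T'$, continuously in $C^2$.

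Formula (2.3) and $\|\varphi\|_{C^3}\le R$ bound $u^{(\rho)}$ in $C^3$ on $[0,T']$. They bound $u$ in the same way. On a bounded subset of $C^3$, sufficiently small $L^p$ norm forces $C^2$ norm at most $1/2$, by the Arzelà–Ascoli theorem. For small $\varepsilon_0$, part 1 thus gives $\|u^{(\rho)}(T')\|_{C^2}\le R+1/2$. Maximality forces $T'=T$.

For part 3, a smooth $\varphi$ can be scaled so that all the solutions involved are bounded by $R$. Part 1 in regime (SL) then applies. Both sides of (3.6) are homogeneous in $\varphi$ and continuous on $L^p$, so the result follows by density. ∎

**Remark 3.6 (Interpretation).** The residual–counterfactual gap of [1] shows that $C_j(u)$ need not be comparable with $\delta_j$. Corollary 3.4 restores comparability by allowing the residual to be evaluated on a nearby trajectory. Joint pruning is safe because one trajectory serves all the discarded terms.

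## 4 Obstructions and the Role of Diffusion

In this section $p=2$. In each example, terms 1 and 2 are the first two terms on the right side of the equation.

### 4.1 Failure of joint pruning

**Theorem 4.1 (Smooth coefficients, systems, and second order).** *Let $T=1$. For each equation below there are smooth data with $\|\varphi_n\|_2=1$ such that $\delta_1+\delta_2\le C/n$ and $\liminf_n\delta_{\{1,2\}}>0$.*

1. *For $d=3$ and a suitable fixed $a\in C^\infty$:* $\ \partial_tu=\partial_1u+(2+\cos x_3)\,\partial_1u+a(x_1,x_3)\,\partial_2u$.
2. *For $d=2$:* $\ \partial_tu_1=\partial_1u_1+\partial_2u_1+u_2,\quad\partial_tu_2=0$.
3. *For $d=2$:* $\ \partial_tu=\partial_1^2u+\partial_2^2u$.

*Proof.* For part 1, let $\omega_n$ be an affine copy of a fixed bump function, supported in $(\frac1{n+1},\frac1n)$ and equal to one on an interval $I_n$. Its $k$-th derivative is $O(n^{2k})$, so
$$
a=\sum_{n\ge1}2^{-n}\omega_n(x_3)\cos nx_1
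$$
is smooth. Take $\varphi_n=\psi_n(x_3)\cos(2^nx_2)$ with $\psi_n\in C_c^\infty(I_n)$, normalized in $L^2$. If the retained terms give total coefficient $c=c(x_3)$ to $\partial_1u$, the solution is
$$
\psi_n(x_3)\cos(2^nx_2+\vartheta_c),\qquad\vartheta_c=\int_0^t\cos n(x_1+cs)\,ds.
$$
If at most one of terms 1 and 2 is deleted, then $c\ge1$ and $|\vartheta_c|\le2/n$. These three solutions are within $C/n$ of $\varphi_n$. If both are deleted, then $\vartheta_0=t\cos nx_1$, and
$$
\|u^{\{1,2\}}-\varphi_n\|_{2,1}^2=\frac1{2\pi}\int_0^1\!\!\int_0^{2\pi}4\sin^2\!\Big(\frac t2\cos x\Big)\,dx\,dt>0.
$$

For part 2, take a normalized multiple of $(0,\cos n(x_1+x_2))$. With $k$ transport terms retained, $u_1$ is the same multiple of $\int_0^t\cos n(x_1+x_2+ks)\,ds$. This is $O(1/n)$ for $k=1,2$, and equals $t\cos n(x_1+x_2)$ for $k=0$.

For part 3, take $\varphi_n$ proportional to $\cos n(x_1+x_2)$. With $k$ terms retained, the solution is $e^{-kn^2t}\varphi_n$. Its norm is at most $1/n$ for $k=1,2$, and equals one for $k=0$. ∎

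**Remark 4.2.** These equations are linear, so the data can be rescaled into any $C^k$ ball. Regularity of the data therefore does not restore (1.1).

In part 1 one may also take $a=\Lambda^{-1}\cos nx_1$ and $\varphi=\cos\Lambda x_2$, with $\Lambda$ an arbitrarily large integer. This library is analytic, and the same calculation shows that its constant in (1.1) is at least of order $n$. Thus the constant cannot be bounded by the size of the $H_j$, even in a holomorphic norm on a fixed strip.

**Proposition 4.3 (Failure at zero tolerance).** *Let $d=1$ and $\varphi(x)=|x|$ on $[-\pi,\pi]$. For Lipschitz viscosity solutions of*
$$
\partial_tu=-(1-u_x^2)\cos x-(1-u_x^4)\cos x+(1-u_x^2)^3\cos x,
$$
*we have $\delta_1(\tau)=\delta_2(\tau)=0$ and $\delta_{\{1,2\}}(\tau)>0$ for all small $\tau>0$.*

*Proof.* Lipschitz viscosity solutions are unique and exist for a short time, by the standard theory [16] after a cutoff in $u_x$. Each of the four equations has the form $\partial_tu=G(u_x)\cos x$ with $G(\pm1)=0$. So $\varphi$ is a stationary solution away from its kinks.

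At $x=0$, test functions touch only from below, with slopes filling $[-1,1]$. At $x=\pi$, they touch only from above, with the same slopes. Since $\cos0=1$ and $\cos\pi=-1$, both viscosity conditions say that $G\le0$ on $[-1,1]$.

On this interval $0\le(1-q^2)^3\le1-q^2\le1-q^4$. The condition therefore holds if term 1 or term 2 is retained, and fails if both are deleted. ∎

### 4.2 A single diffusion term

**Proposition 4.4 (Retained and discarded diffusion).** *Add a term $\nu\Delta u$, labelled $\Delta$, to (2.1). Let $0<\nu\le1$ and $|\alpha|_\infty\le R$, and let the $H_j$ be analytic. Suppose that $u$ and the counterfactual solutions whose scores appear below have $C^3$ norm at most $R$ on $[0,T]$. For $S\subset\{1,\dots,m\}$, the following hold with $C$ independent of $\nu$.*

1. *$\delta_S\le C\nu^{-1/2}\sum_{j\in S}\delta_j$.*
2. *If $\|\nabla u(t)\|_2\ge1/R$ on $[0,T]$, then $\delta_{S\cup\{\Delta\}}\le C\big(\delta_\Delta+\sum_{j\in S}\delta_j\big)$.*

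*Proof.* Put $w_S=u^S-u$. As in (2.2),
$$
\partial_tw_S=\nu\Delta w_S+L_Sw_S-\sum_{j\in S}\alpha_j\mathcal T_j[u],
$$
where $L_S=b\cdot\nabla+c$ with $b,\nabla b,c$ bounded. The function $e=w_S-\sum_{j\in S}w_j$ vanishes at time zero and satisfies
$$
\partial_te=\nu\Delta e+L_Se+\sum_{j\in S}(L_S-L_j)w_j.
$$
Multiply by $e$, move the derivatives in the sum onto $e$, and absorb them into $\nu\|\nabla e\|_2^2$. This gives
$$
\frac d{dt}\|e\|_2^2\le C\|e\|_2^2+C\nu^{-1}\sum_{j\in S}\|w_j\|_2^2.
$$
Grönwall's inequality proves part 1.

For part 2, $w=u-u^\Delta$ solves (2.2) with $r=\nu\Delta u$. Multiply by $t(T-t)u$ and integrate by parts in space and time. The result is
$$
\nu\int_0^Tt(T-t)\|\nabla u\|_2^2\,dt\le C\delta_\Delta,
$$
so $\nu\le C\delta_\Delta$. Lemma 2.2 with $r=\nu\Delta u^j$ gives $\|u^j-u^{\{j,\Delta\}}\|_{2,\tau_0}\le C\nu$. Hence
$$
\|u^\Delta-u^{\{j,\Delta\}}\|_{2,\tau_0}\le\delta_j+C\delta_\Delta.
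$$
The left side is a single-term score of the inviscid model. Apply Theorem 3.5 to that model, with factual solution $u^\Delta$, and use the triangle inequality. ∎

## 5 Operational Use of the Joint Bound

Suppose the certified decision rule of [1] declares every term in $S$ irrelevant at tolerance $\varepsilon$. In the setting of Theorem 3.5, the reported equation then has trajectory error at most $C|S|\varepsilon$. The same $|S|$ tests cover all subsets of $S$ and all partial deletions. They can be run on a fixed short window, at the price of a larger constant.

On a periodic domain, Theorem 3.5 covers six of the seven terms in the sea-surface-temperature library of [1], namely $1$, $u$, $u^2$, $u_x$, $u_y$ and $|\nabla u|^2$. Proposition 4.4 adds the Laplacian when its coefficient is positive. In the settings of Section 4.1, the pruned equation should be solved and compared directly. This includes libraries that list $u_{xx}$ and $u_{yy}$ separately.

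### 5.1 Limitations

The constant comes from a Noetherian argument and is not explicit in general. It can be estimated once an identity (3.2) is known for a given library.

The results concern periodic domains, finite horizons and full-state norms. Inflow boundaries and observable-level scores are not treated.

We do not know whether the factor $\nu^{-1/2}$ in Proposition 4.4(1) can be removed for analytic scalar libraries. The energy argument alone cannot remove it. That argument also applies to the system in Theorem 4.1(2) with $\nu\Delta$ added to both components, and there the factor is attained, up to a constant, at $\nu=n^{-2}$.

## 6 Conclusion

For analytic scalar first-order equations, single-term counterfactual tests control the error of the fully pruned model with only a constant loss. The reason is that individually irrelevant terms share a nearby trajectory on which their residual contributions are all small. The counterexamples show that this guarantee depends on the structure of the library and on the solution remaining classical.

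## Appendix A Worked Examples

### A.1 Why the witness differs from the factual trajectory

Take $\partial_tu=u_x$ with $\varphi=n^{-1}\cos nx$. The residual contribution $C_1(u)$ is of order one. So is the linearized deletion response, which equals $-tu_x$. The true deletion score is of order $1/n$. The solution $v=0$ is a witness, since it has zero residual contribution and lies within $O(1/n)$ of $u$.

### A.2 An explicit spanning word

Take $\partial_tu=\partial_1u+\alpha\cos x_1\,\partial_2u$ with the first coefficient fixed, and let $S=\{2\}$. Formula (2.7) gives $X_2(t)=\alpha\cos(x_1-t)\,\partial_2$. One letter does not suffice, because the zeros of this field move with $t$.

The fields commute, so the word $\gamma_2(s_1)\gamma_2(s_2)$ has velocities $X_2(s_1)$ and $X_2(s_2)$. For $0<s_2-s_1<\pi$,
$$
X_2(t)=\frac{\sin(s_2-t)}{\sin(s_2-s_1)}\,X_2(s_1)+\frac{\sin(t-s_1)}{\sin(s_2-s_1)}\,X_2(s_2).
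$$
This is (3.2). Its coefficients do not depend on $\alpha$, and it holds for all $t$ even when $s_1$ and $s_2$ lie in a short window.
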